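# A Sharp Law for AUC Optimization with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

In classification, a reject option of cost $d<1/2$ may bring no benefit at all. We show that ranking is different. On every distribution, every score function has a monotone recalibration whose risk with a reject option is at most $2\sqrt{d(1-d)}\,(1-\mathrm{AUC})$, and this constant is optimal for every $d$. The same sharp law holds for identifying all positive instances in a list, whatever the numbers of positives and negatives. We then show that the law can be attained from data. Given a class whose level sets have VC dimension $V$, and $n$ instances of each label, we learn one score function that serves all reject costs. Its risk approaches the sharp multiple of the best risk in the class, with a remainder of order $V\ln n/((1-2d)n)$ and without any noise or model assumption. For $d\ge3/8$, a lower bound matches this remainder up to the logarithm.

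## Introduction

In medical diagnosis and other high-stakes tasks, it is often better to withhold a decision than to make a wrong one. Such tasks tend to be imbalanced, and are evaluated by the Area Under the ROC Curve (AUC). Shen, Yang, and Gao (2020) therefore proposed AUC optimization with a reject option, where a ranker may decline to order a pair of instances at cost $d$. They derived the Bayes rule and a regret bound for a square surrogate. They also observed that rejecting pairs improved AUC on all ten of their datasets, including one where rejecting instances did not help.

This leaves the basic question of the framework unanswered: does rejection have to help, and by how much? In classification it need not. If the probability of the positive label is always $0.01$ or $0.99$, then Chow's rule (Chow 1970) with $d=0.1$ never rejects.

We prove that there is no such example in ranking, apart from those with AUC equal to one. The two instances of a pair come from a common population, and this forces a fixed share of the errors onto pairs that are recognizably ambiguous. Write $\rho=2\sqrt{d(1-d)}$. Our contributions are the following.

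- **A sharp law.** Rejection reduces the ranking risk $1-\mathrm{AUC}$ to at most $\rho$ times its value, and $\rho$ cannot be improved (Theorem 3). The same holds for lists of any size and composition (Theorem 4). Consequently, at every reject rate $r$ one can achieve a mis-ranking probability $e$ with $e(e+r)\le(1-\mathrm{AUC})^2$ (Corollary 5).
- **Agnostic learning.** For any class $\mathcal F$ we learn a score function $\hat s$ such that, for all $d\in(0,1/2)$ and $\varepsilon\in(0,1]$, its risk $R_d$ with a reject option satisfies (Theorem 7)
$$E\,R_d(\hat s)\le\big(\rho+\varepsilon(1-\rho)\big)\inf_{f\in\mathcal F}\big(1-\mathrm{AUC}(f)\big)+\frac{C\,V\ln n}{\varepsilon(1-2d)\,n}.$$
- **A lower bound.** For linear score functions and $d\ge3/8$, the dependence on $V$, $n$ and $1-2d$ is minimax optimal up to the logarithm (Theorem 8).

## Related Work

Several works study abstention in ranking. Cheng et al. (2012) obtained partial orders of labels by thresholding probabilistic models. Pugnana and Ruggieri (2023) rejected instances to raise AUC. Mao, Mohri, and Zhong (2023) proved consistency bounds for rankers that reject pairs of nearby inputs. Ferrara et al. (2025) characterized optimal pair rejection under a coverage constraint. To our knowledge, no distribution-free guarantee on the benefit of rejection was known.

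Fast rates for ranking are available under noise conditions (Clémençon, Lugosi, and Vayatis 2008). The closest result to Theorem 7 is due to Bousquet and Zhivotovskiy (2021). They showed that an abstaining classifier can match the best classifier in a class of VC dimension $V'$ up to $O(V'\ln n/((1-2d)n))$. Applied to disjoint pairs, their theorem has leading constant $1$, takes $V'$ to be the dimension of the pairwise comparisons, and returns a rule on pairs that depends on $d$. Theorem 7 brings the leading constant down towards the optimal $\rho$, needs only the dimension of the level sets, and returns one score function for all $d$.

We use several known ideas. The Cauchy–Schwarz step in Lemma 1 is a planar case of the reversed Minkowski inequality for coconvex bodies (Khovanskii and Timorin 2014). The second part of that lemma is in the spirit of Alon and Yuster (1995). The link between isotonic regression and the ROC convex hull is due to Fawcett and Niculescu-Mizil (2007). Our algorithm follows the outcome indistinguishability approach to loss minimization (Dwork et al. 2021; Gopalan et al. 2023; Okoroafor, Kleinberg, and Kim 2025), with forecasts chosen as in Foster (1999) and Vovk, Takemura, and Shafer (2005). Its last step is in the spirit of the derandomization of Noarov and Roth (2026).

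After the preliminaries we describe the algorithm. We then prove the law and the learning bounds, and finally compare pair rejection with other kinds of rejection.

## Preliminaries

Let $P$ and $Q$ be the distributions of positive and negative instances on $\mathcal X\subset\mathbb R^m$, and let $\mu=(P+Q)/2$. A *balanced example* $(\mathbf x,y)$ has $y$ uniform on $\{0,1\}$, with $\mathbf x\sim P$ if $y=1$ and $\mathbf x\sim Q$ otherwise. We write $\nu(F)$ for $\int F\,d\nu$ and adopt the usual measurability conventions of VC theory.

For a score function $f\colon\mathcal X\to\mathbb R$, the ranking loss and risk are
$$\ell_f(\mathbf x^+,\mathbf x^-)=\mathbb I[f(\mathbf x^+)<f(\mathbf x^-)]+\tfrac12\mathbb I[f(\mathbf x^+)=f(\mathbf x^-)],$$
$$R(f)=(P\times Q)(\ell_f)=1-\mathrm{AUC}(f).$$

For a reject cost $d\in(0,1/2)$, put
$$h=1-2d,\qquad \kappa=\frac d{1-d},\qquad \alpha=\sqrt\kappa,\qquad \rho=2\sqrt{d(1-d)}.$$
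These constants satisfy
$$1-\rho=(1-d)(1-\alpha)^2,\qquad h=(1-d)(1-\alpha^2)=\frac{1-\kappa}{1+\kappa}.\tag{1}$$

A *rule* sees a positive and a negative instance in random order, and either ranks them or rejects. It pays $1$ for a wrong ranking and $d$ for a rejection, and $R_d$ denotes its expected loss.

A score function $s\colon\mathcal X\to[0,1]$ defines a rule as in Shen, Yang, and Gao (2020). It ranks $\mathbf x$ above $\mathbf x'$ when
$$s(\mathbf x')(1-s(\mathbf x))<\kappa\,s(\mathbf x)(1-s(\mathbf x')),\tag{2}$$
and rejects when neither instance is ranked above the other. This relation is transitive. We denote the loss of this rule by $L_s$ and its risk by $R_d(s)$.

Given nonnegative functions $p,q$ on a measure space, let $a$ and $b$ denote the larger and the smaller of
$$p(z)q(z')\quad\text{and}\quad p(z')q(z).$$
When $p,q$ are the densities of $P,Q$, these are the likelihoods of the two orders of a pair. The Bayes risks without and with rejection are therefore
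$$R^*=\tfrac12\iint b,\qquad R_d^*=\tfrac12\iint\min\{b,d(a+b)\}=R^*-\frac{1-d}2\iint(b-\kappa a)_+.\tag{3}$$

## AUC Optimization for All Reject Costs

Let $\mathcal F$ be a class of score functions, and let $V\ge1$ bound the VC dimension of the sets $\{f>t\}$, where $f\in\mathcal F$ and $t\in\mathbb R$. For linear functions we may take $V=m+1$.

Let $\mathcal C$ consist of all sets $\{f>t\}$, $\{f=t\}$ and $\{f<t\}$. On a finite set, each is a Boolean combination of two sets of the first kind. Hence $\mathcal C$ and the class of its symmetric differences have VC dimension $O(V)$.

We observe $n\ge2$ independent instances from each of $P$ and $Q$. Put $N=\lfloor n/2\rfloor$ and $\Lambda=\{0,1/N,\dots,1\}$. The conditional probability cannot be estimated at any rate without assumptions. We instead look for forecasts $s\in\Lambda$ that certain simple tests cannot distinguish from it.

A *test* is a pair $T=(A,\lambda)$ with $A\subset\mathcal X\times\Lambda$ and $|\lambda|\le1/2$. Given positive weights $w_{t-1}$ on finitely many tests, define
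$$\psi_t(\mathbf x,s)=\frac{\sum_{T}w_{t-1}(T)\,\lambda\,\mathbb I[(\mathbf x,s)\in A]}{\sum_Tw_{t-1}(T)}.$$
We choose a distribution $\pi_t(\mathbf x)$ on $\Lambda$ as follows.

- If $\psi_t(\mathbf x,0)\le0$, take $s=0$.
- Otherwise, if $\psi_t(\mathbf x,1)\ge0$, take $s=1$.
- Otherwise, take the first two adjacent grid points where $\psi_t$ passes from positive to nonpositive, and mix them so that $\psi_t$ has mean zero.

In the last case $s$ varies by only $1/N$. In all cases, therefore,
$$E_{s\sim\pi_t(\mathbf x)}\big[\psi_t(\mathbf x,s)(y-s)\big]\le1/N\qquad\text{for }y\in\{0,1\}.\tag{4}$$

**Algorithm 1** One score function for all reject costs

**Input:** $n$ positive instances, $n$ negative instances, and the class $\mathcal F$.

**Initialization:**

1. Using fair coins, form $2N$ independent balanced examples. Call the first $N$ instances *pilot points*, and denote the remaining examples by $(\mathbf x_t,y_t)$, $t\le N$.
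2. Let $\mathcal C_0$ contain one member of $\mathcal C$ for each trace on the pilot points.
3. Give weight $w_0=1$ to every test $(B\times I,\pm2^{-i})$, where $B\in\mathcal C_0$, $I$ is a possibly empty interval of $\Lambda$, and $1\le i\le N$.

**For** $t=1,\dots,N$:

4. Draw $s_t\sim\pi_t(\mathbf x_t)$.
5. For every test, put $\xi_t(T)=\lambda(y_t-s_t)\,\mathbb I[(\mathbf x_t,s_t)\in A]$ and $w_t(T)=w_{t-1}(T)(1+\xi_t(T))$.

**Output:**

6. Partition $\mathcal X$ into cells, namely the pilot points and the open gaps they leave in lexicographic order.
7. For each cell independently, draw $(t,u)$ uniformly from $\{1,\dots,N\}\times(0,1)$. On that cell, let $\hat s(\mathbf x)$ be the $u$-quantile of $\pi_t(\mathbf x)$.

The algorithm does not use $d$, and its output needs no randomness at prediction time.

## Main Theoretical Analysis

We begin with two inequalities about pairs.

**Lemma 1.** *For nonnegative integrable $p,q$ on a probability space,*
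$$\iint(b-\kappa a)_+\ge(1-\alpha)^2\iint b,\tag{5}$$
$$\iint b\,\mathbb I[b\ge\kappa a]\le\frac5{1-\alpha}\iint(b-\kappa a)_+.\tag{6}$$

*Proof.* Write $p',q'$ for the values at $z'$, and put $G(t)=\int q\,\mathbb I[p>tq]$. For $c>0$,
$$\min\{cpq',p'q\}=\int_0^\infty qq'\,\mathbb I[cp>tq]\,\mathbb I[p'>tq']\,dt.$$
Taking $c=1$ gives $\iint b=\int G^2$. Taking $c=\kappa$ and using Cauchy–Schwarz gives
$$\iint\min\{\kappa pq',p'q\}=\int_0^\infty G(t/\kappa)G(t)\,dt\le\alpha\iint b.$$
By symmetry in $z,z'$, twice the left side equals $\iint(\min\{\kappa a,b\}+\kappa b)$. Hence
$$\iint\min\{\kappa a,b\}\le(2\alpha-\alpha^2)\iint b,\tag{7}$$
which is equivalent to Eqn. (5).

For Eqn. (6), note that $b=0$ unless $p,q,p',q'$ are all positive. Divide $\{p>0,q>0\}$ into the sets $Z_i=\{\alpha^{i+1}<p/q\le\alpha^i\}$, $i\in\mathbb Z$. Let $G_i$ be the part of $G$ that comes from $Z_i$. Then
$$\beta_{ij}:=\iint_{Z_i\times Z_j}b=\int G_iG_j\le\tfrac12(\beta_{ii}+\beta_{jj}).$$
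On $Z_i\times Z_j$, the condition $b\ge\kappa a$ forces $|i-j|\le2$. So the left side of Eqn. (6) is at most $5\sum_i\beta_{ii}$. On $Z_i\times Z_i$ we have $b\ge\alpha a$, and thus $b-\kappa a\ge(1-\alpha)b$. This proves Eqn. (6). □

The next lemma considers a model in which $s$ is the true conditional probability. It bounds the gain from rejection, and also supplies the inequality that will replace a noise condition.

**Lemma 2.** *Let $s\colon Z\to[0,1]$ and $f\colon Z\to\mathbb R$ be functions on a probability space. Let $\tilde P$ and $\tilde Q$ be the measures with densities $p=2s$ and $q=2(1-s)$. Put $\tilde\nu=\tilde P\times\tilde Q$ and $\Delta=\ell_f-L_s$. Then*
$$\tilde\nu(\Delta)\ge(1-\rho)\,\tilde\nu(\ell_f),\qquad\tilde\nu(|\Delta|)\le\frac{20}h\,\tilde\nu(\Delta).$$

*Proof.* For each pair, let $\theta$ be $0$, $1/2$ or $1$ according as $f$ chooses the order of weight $a$, ties, or chooses the order of weight $b$. If $a=b$, name the two orders arbitrarily. The rule (2) rejects when $b\ge\kappa a$, and otherwise chooses the order of weight $a$. Therefore
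$$\tilde\nu(\ell_f)=\tfrac12\iint\big[\theta(a-b)+b\big],$$
$$\tilde\nu(\Delta)=\tfrac12\iint\big[\theta(a-b)+(1-d)(b-\kappa a)_+\big].$$
The first claim follows from Eqns. (1) and (5).

Now consider the corresponding integrand for $|\Delta|$. On an accepted pair $b<\kappa a$, so the integrand is $\theta(a+b)\le\theta(a-b)/h$. On a rejected pair $d(a+b)\le b$, so it is
$$a|\theta-d|+b|1-\theta-d|\le\theta(a-b)+b+d(a+b)\le\theta(a-b)+2b.$$
The second claim follows from Eqn. (6), since Eqn. (1) gives $10/(1-\alpha)\le20(1-d)/h$. □

**Theorem 3.** *For all $P,Q$ and every score function $f$, there is a nondecreasing $\varphi\colon\mathbb R\to[0,1]$ such that*
$$R_d(\varphi\circ f)\le2\sqrt{d(1-d)}\,\big(1-\mathrm{AUC}(f)\big)\qquad\text{for all }d\in(0,1/2).$$
*In particular $R_d^*\le\rho R^*$. For every $d$, the supremum of $R_d^*/R^*$ over distributions with $R^*>0$ equals $\rho$.*

*Proof.* Let $(\mathbf x,y)$ be a balanced example. Let $s=\varphi\circ f$ be the $L^2$ projection of $y$ onto the closed convex cone of nondecreasing functions of $f(\mathbf x)$. Clipping shows that $s\in[0,1]$. Every $g$ in the cone satisfies $E[(y-s)g]\le0$.

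For Lipschitz $\psi$ and small $c>0$, both $s\pm c\psi(s)$ lie in the cone. Hence $E[(y-s)\psi(s)]=0$ for all such $\psi$, which gives $E[y\mid s]=s$.

Define $\tilde P,\tilde Q$ as in Lemma 2 on $(\mathcal X,\mu)$. Since $E[y\mid s]=s$, they are probability measures, and $s$ has the same laws under them as under $P$ and $Q$. Thus $R_d(s)=\tilde\nu(L_s)\le\rho\,\tilde\nu(\ell_f)$.

It remains to show $\tilde\nu(\ell_f)\le R(f)$. The mid-rank $F(\mathbf x)=\mu\{f<f(\mathbf x)\}+\frac12\mu\{f=f(\mathbf x)\}$ lies in the cone, and $P(F)-Q(F)=\mathrm{AUC}(f)-1/2$. The same identity holds for $\tilde P,\tilde Q$, whose average is also $\mu$. Hence
$$\tilde\nu(\ell_f)=\tfrac12-2E[(2s-1)F]\le\tfrac12-2E[(2y-1)F]=R(f).$$

For sharpness, take $P(i)\propto\alpha^{-i}$ and $Q(i)\propto\alpha^i$ on $\{1,\dots,J\}$. Up to a common factor, the pair $(i,j)$ has $b=\alpha^{|i-j|}$ and $a=\alpha^{-|i-j|}$. So $(b-\kappa a)_+$ vanishes unless $i=j$. By Eqns. (1) and (3), as $J\to\infty$,
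$$1-\frac{R_d^*}{R^*}=\frac{(1-d)(1-\alpha^2)J}{\sum_{i,j}\alpha^{|i-j|}}\longrightarrow(1-d)(1-\alpha^2)\frac{1-\alpha}{1+\alpha}=1-\rho.\qquad\square$$

We next turn from pairs to lists. A rule sees $k\ge1$ positive and $k'\ge1$ negative independent instances in random order. It names the set of positives or rejects, paying $1$ for a wrong set and $d$ for a rejection. Let $R^{k,k'}$ and $R_d^{k,k'}$ be the Bayes risks without and with rejection. The case $k=k'=1$ is AUC, and the case $k=1$ is the retrieval of one true match.

**Theorem 4.** *For all $P,Q$, all $k,k'\ge1$ and all $d\in(0,1/2)$,*
$$R_d^{k,k'}\le2\sqrt{d(1-d)}\;R^{k,k'}.$$
*The constant is optimal for every $k$, $k'$ and $d$.*

*Proof.* Let $p$ and $q=2-p$ be the densities of $P,Q$ with respect to $\mu$. Both risks are continuous in total variation, so we may mix $P$ and $Q$ slightly and assume that $p,q$ are bounded away from zero. Both risks depend only on the law of $p$ under $\mu$. We may therefore take $\mu$ uniform on $(0,1)$ and $p$ nondecreasing.

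A candidate set $B$ of $k$ positions has likelihood $\prod_{i\in B}p(x_i)\prod_{i\notin B}q(x_i)$. The largest likelihood $M$ belongs to the $k$ largest points. Let $S$ be the sum of all other likelihoods, and let $\Omega$ be the region where the first $k$ points exceed the last $k'$. By symmetry,
$$R^{k,k'}=\int_\Omega S,$$
$$R_d^{k,k'}=\int_\Omega\min\{S,d(S+M)\}=\int_\Omega\big[dS+(1-d)\min\{S,\kappa M\}\big].$$
Put $c=2\alpha-\alpha^2$. Since $d+(1-d)c=\rho$, it suffices to prove
$$\int_\Omega\min\{S,\kappa M\}\le c\int_\Omega S.\tag{8}$$

*Reduction to two points.* Let $t$ be the smallest of the first $k$ points and $t'$ the largest of the last $k'$. In this step and the next, $P,Q$ denote distribution functions, with $\bar P=1-P$ and $\bar Q=1-Q$. For $0\le j\le\min\{k,k'\}$, define
$$u_j=-\big(\bar P^{k-j}\bar Q^j\big)',\qquad v_j=\big(P^jQ^{k'-j}\big)',\qquad N_j=\binom kj\binom{k'}j.$$
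There are $N_j$ candidate sets that omit exactly $j$ of the first $k$ positions. The likelihood of each induces the density $u_j(t)v_j(t')$ on $(t,t')$. Thus $M$ and $S$ induce the densities
$$\bar M=u_0(t)v_0(t'),\qquad\bar S=\sum_{j\ge1}N_ju_j(t)v_j(t')$$
on $\{t>t'\}$. An integral of a minimum is at most the minimum of the integrals, so
$$\int_\Omega\min\{S,\kappa M\}\le\iint_{t>t'}\min\{\bar S,\kappa\bar M\}.\tag{9}$$

*An exchange inequality.* Fix $j\ge1$. The function $e_j=j\bar P^{k-j}\bar Q^{j-1}$ is nonincreasing, and $g_j=jP^{j-1}Q^{k'-j}$ is nondecreasing. Differentiation gives
$$u_j=e_j\Big(q+\frac{k-j}j\,\frac{p\bar Q}{\bar P}\Big),\qquad v_j=g_j\Big(p+\frac{k'-j}j\,\frac{qP}Q\Big).$$
Each bracket is largest at $j=1$. Since $u_0=k\bar P^{k-1}p$ and $v_0=k'Q^{k'-1}q$, we obtain
$$e_jq\le u_j\le e_jp\,\frac{ku_1}{u_0},\qquad g_jp\le v_j\le g_jq\,\frac{k'v_1}{v_0}.$$
Also $kk'u_1(t)v_1(t')\le\bar S$. For $t>t'$ it follows that
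$$\begin{aligned}u_j(t)v_j(t')\,\frac{\bar M}{\bar S}&\le e_j(t)p(t)\,g_j(t')q(t')\\&\le e_j(t')q(t')\,g_j(t)p(t)\le u_j(t')v_j(t).\end{aligned}$$
Writing $\min\{\bar S,\kappa\bar M\}=\bar S\min\{1,\kappa\bar M/\bar S\}$, we get
$$\min\{\bar S,\kappa\bar M\}\le\sum_{j\ge1}N_j\min\{u_j(t)v_j(t'),\ \kappa u_j(t')v_j(t)\}.\tag{10}$$

*Application of Lemma 1.* Fix $j$, and let $w=u_j(t)v_j(t')$ and $w'=u_j(t')v_j(t)$. Let $a$ and $b$ be the larger and the smaller of these. Then
$$\min\{w,\kappa w'\}-cw\le\min\{b,\kappa a\}-cb.$$
This is an equality if $w=b$. If $w=a$, it follows from $\kappa b\le\min\{b,\kappa a\}$ and $a\ge b$.

The right side is symmetric in $t,t'$. By Eqn. (7), applied to $u_j$ and $v_j$, its integral over $\{t>t'\}$ is nonpositive. Multiplying by $N_j$, summing over $j$, and using Eqns. (9) and (10) proves Eqn. (8).

*Sharpness.* Take distributions $P,Q$ from the sharpness proof of Theorem 3, with pair risks $R^*$ and $R_d^*$. Replace them by $\theta P+(1-\theta)\delta_{z^+}$ and $\theta Q+(1-\theta)\delta_{z^-}$, where $z^+,z^-$ are new points. These points reveal their labels, so there is no loss unless the remaining instances include both labels.

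Exactly one instance of each label remains with probability $kk'\theta^2+O(\theta^3)$, and three or more remain with probability $O(\theta^3)$. The two list risks are therefore $kk'\theta^2R^*+O(\theta^3)$ and $kk'\theta^2R_d^*+O(\theta^3)$. Let $\theta\to0$ and then $J\to\infty$. □

**Corollary 5.** *For every $r\in[0,1]$, there is a possibly randomized list rule with reject probability $r$ whose probability $e$ of a wrong answer satisfies*
$$e(e+r)\le\big(R^{k,k'}\big)^2.$$
*For pairs and any score function $f$, a rule that sees only the two scores achieves $e(e+r)\le(1-\mathrm{AUC}(f))^2$.*

*Proof.* Write $R=R^{k,k'}$. Reject the fraction $r$ of lists with the largest posterior error, randomizing at the cutoff value $d$. If $d=0$, then $e=0$. If $d\ge1/2$, then $e+r/2\le R$, and $e(e+r)\le(e+r/2)^2$.

Otherwise the rule is Bayes optimal for the cost $d$. By Theorem 4 and the AM–GM inequality,
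$$\rho\sqrt{e(e+r)}\le(1-d)e+d(e+r)=R_d^{k,k'}\le\rho R.$$
For the second claim, apply the first to the laws of $f$ under $P$ and $Q$. □

**Remark:** This gives a guaranteed curve of reject rate against error. For any score function with AUC $0.99$, rejecting a suitable $5\%$ of the pairs lowers the mis-ranking probability from $1\%$ to below $0.2\%$. The corollary also applies to erasure decoding of i.i.d. random codes at every block length, because given the channel output the codebook is a list with one positive. At the level of error exponents, that special case is contained in Forney (1968).

We now analyze Algorithm 1. Let $\pi=\frac1N\sum_t\pi_t$. Draw a fresh balanced example $(\mathbf x,y)$ and a forecast $s\sim\pi(\mathbf x)$. Conditionally on the run of the algorithm, define measures on $Z=\mathcal X\times\Lambda$ by
$$P_\pi(A)=2E[y\,\mathbb I_A],\qquad\tilde P(A)=2E[s\,\mathbb I_A],$$
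$$Q_\pi(A)=2E[(1-y)\mathbb I_A],\qquad\tilde Q(A)=2E[(1-s)\mathbb I_A].$$
Here $P_\pi,Q_\pi$ are the true laws of $(\mathbf x,s)$ in the two classes, while $\tilde P,\tilde Q$ have the form required by Lemma 2.

**Lemma 6.** *Let $\omega$ be the supremum of*
$$\Big|\sqrt{P_\pi(A)}-\sqrt{\tilde P(A)}\Big|\quad\text{and}\quad\Big|\sqrt{Q_\pi(A)}-\sqrt{\tilde Q(A)}\Big|$$
*over all $A=B\times I$, where $B\in\mathcal C$ and $I$ is an interval of $\Lambda$. Then $E\,\omega^2=O(V\ln n/n)$.*

*Proof.* Condition on the pilot points, and let $H$ be the number of tests. Sauer's lemma gives $\ln H=O(V\ln n)$. Let $E_t$ denote expectation given the rounds before $t$, and put
$$\Gamma=\max_T\frac1N\sum_tE_t\big[\xi_t(T)-2\xi_t(T)^2\big].$$
The empty interval shows that $\Gamma\ge0$. By Eqn. (4),
$$E\sum_Tw_N(T)\le(1+1/N)^NH\le3H.$$

For a fixed test, let $m_t=E_t[1/(1+\xi_t)]$ and $Y=\prod_t((1+\xi_t)m_t)^{-1}$, so that $EY=1$. For $|\xi|\le1/2$ we have $1/(1+\xi)\le1-\xi+2\xi^2$. Hence $m_t\le\exp(-E_t[\xi_t-2\xi_t^2])$, and
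$$\exp(N\Gamma/2)\le\max_T\sqrt{w_N(T)Y(T)}\le\tfrac12\sum_T\big(w_N(T)+Y(T)\big).$$
Jensen's inequality now gives $E\,\Gamma\le2\ln(2H)/N$.

Consider a set $A$ used by the tests. For each of its values of $\lambda$, of either sign, the definitions of $\pi$ and $\Gamma$ give
$$\lambda E[(y-s)\mathbb I_A]\le2\lambda^2E[(y-s)^2\mathbb I_A]+\Gamma,$$
where the expectations are over the fresh draw. Put $u=\sqrt{P_\pi(A)}$ and $v=\sqrt{\tilde P(A)}$. Since $(y-s)^2\le y+s$,
$$|u^2-v^2|\le2|\lambda|(u+v)^2+2\Gamma/|\lambda|.$$

Suppose $u\ne v$, and let $\lambda_*=|u-v|/(4(u+v))\le1/4$. If $\lambda_*\ge2^{-N}$, choosing $|\lambda|\in(\lambda_*/2,\lambda_*]$ yields $(u-v)^2\le32\Gamma$. Otherwise $u+v\le1+\sqrt2$ yields $(u-v)^2\le100/N$. The same argument applies to $Q_\pi$ and $\tilde Q$, using $(y-s)^2\le(1-y)+(1-s)$.

It remains to pass from $\mathcal C_0$ to $\mathcal C$. We use the $\epsilon$-net theorem (Blumer et al. 1989). For a class of VC dimension $O(V)$, it states that with probability at least $1-\delta$, every member containing none of $N$ independent points has measure $O((V\ln(N+1)+\ln(1/\delta))/N)$. Applied to symmetric differences with $\delta=1/n$, it shows that
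$$\zeta=\sup_{B\in\mathcal C}\min_{B_0\in\mathcal C_0}\mu(B\triangle B_0)\quad\text{satisfies}\quad E\,\zeta=O(V\ln n/n).$$
Each of the four measures has $\mathcal X$-marginal at most $2\mu$. So replacing $B$ by $B_0$ changes each square root by at most $\sqrt{2\zeta}$. Therefore $\omega\le\sqrt{32\Gamma+100/N}+2\sqrt{2\zeta}$, which proves the lemma. □

**Theorem 7.** *There is an absolute constant $C$ such that, for all $P,Q$, all $n\ge2$, all $d\in(0,1/2)$ and all $\varepsilon\in(0,1]$, the output of Algorithm 1 satisfies*
$$E\,R_d(\hat s)\le\big(\rho+\varepsilon(1-\rho)\big)\inf_{f\in\mathcal F}R(f)+\frac{C\,V\ln n}{\varepsilon hn}.$$

*Proof.* Fix $f\in\mathcal F$. Regard $f$ and $s$ as functions on $Z$, and put $\nu=P_\pi\times Q_\pi$ and $\tilde\nu=\tilde P\times\tilde Q$.

Partition $Z\times Z$ into nine events, according to whether $f$ is right, tied or wrong, and whether the rule (2) is right, rejects or is wrong. Let $D$ be one of them. With either coordinate fixed, the section of $D$ has the form $B\times I$ of Lemma 6.

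The number $\sqrt{\nu(D)}$ is the $L^2(Q_\pi)$ norm of the square roots of the $P_\pi$-measures of these sections. By the triangle inequality, replacing $P_\pi$ by $\tilde P$ changes it by at most $\omega$. Similarly, then replacing $Q_\pi$ by $\tilde Q$ changes it by at most $\sqrt2\,\omega$, because $\tilde P(Z)\le2$. For $\gamma\in(0,1]$ we conclude that
$$|\nu(D)-\tilde\nu(D)|\le6\omega\sqrt{\tilde\nu(D)}+9\omega^2\le\gamma\,\tilde\nu(D)+18\omega^2/\gamma.$$

Take $\gamma=\varepsilon h/40$ and $\beta=162\,\omega^2/\gamma$. Both $\ell_f$ and $\Delta=\ell_f-L_s$ are constant on each of the nine events and bounded by one in absolute value. Summing over the events gives $R(f)=\nu(\ell_f)\le(1+\gamma)\tilde\nu(\ell_f)+\beta$, so
$$\tilde\nu(\ell_f)\ge(1-\varepsilon/2)R(f)-\beta.$$
Summing again and using both parts of Lemma 2,
$$\begin{aligned}\nu(\Delta)&\ge\tilde\nu(\Delta)-\gamma\,\tilde\nu(|\Delta|)-\beta\\&\ge(1-\varepsilon/2)(1-\rho)\,\tilde\nu(\ell_f)-\beta\\&\ge(1-\varepsilon)(1-\rho)R(f)-2\beta.\end{aligned}$$
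Equivalently,
$$\nu(L_s)\le\big(\rho+\varepsilon(1-\rho)\big)R(f)+2\beta.\tag{11}$$

The quantity $\nu(L_s)$ is the risk when the two instances receive independent forecasts from $\pi$. We compare it with the risk of $\hat s$, averaged over Step 7. There are three cases.

- Instances in different cells receive independent forecasts from $\pi$, so the expected losses agree.
- If $\mathbf x^+=\mathbf x^-$, then $\hat s$ rejects and pays $d$. Independent forecasts pay at least $d$ on average, since they choose the two orders equally often.
- Otherwise the instances are distinct and lie in one gap. For two draws from $\mu$, this requires them to be adjacent when sorted together with the pilot points, with ties broken at random. By exchangeability, adjacency has probability $2/(N+2)$.

Since $P\times Q\le4\,\mu\times\mu$, we obtain $E\,R_d(\hat s)\le E\,\nu(L_s)+8/N$. The theorem follows from Eqn. (11) and Lemma 6 by taking the infimum over $f$. □

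**Remark:** Taking $\varepsilon=1$ gives excess risk $O(V\ln n/(hn))$. Letting $\varepsilon\to0$ slowly gives $\limsup_nE\,R_d(\hat s)\le\rho\inf_{\mathcal F}R$, where $\rho$ is optimal by Theorem 3. For a single trained ranker, $\mathcal F=\{f\}$, the algorithm is a polynomial-time post-processing step.

The theorem also covers classes whose pairwise comparisons have infinite VC dimension. For example, the orderings of the integers obtained by swapping any of the pairs $(2i-1,2i)$ have $V=2$.

We finally bound the remainder from below. The bound allows arbitrary rules on pairs, including intransitive ones.

**Theorem 8.** *Let $\mathcal F$ be the linear functions on $\mathbb R^m$ with $m\ge3$. Let $d\in[3/8,1/2)$ and $n\ge m/h^2$. For every learner that receives $n$ instances of each label and outputs a rule $\hat g$, there are $P,Q$ with*
$$E\,R_d(\hat g)-\inf_{f\in\mathcal F}R(f)\ge2^{-15}\,\frac m{hn}.$$

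*Proof.* Let $J$ be the largest even number below $m$, so $J\ge m/2$. Put $\delta=4h\le1$ and $\theta=J/(256n\delta^2)\le1$. Draw independent uniform signs $\sigma_1,\sigma_3,\dots,\sigma_{J-1}$, and set $\sigma_{2i}=-\sigma_{2i-1}$. Let $Q$ be uniform on the basis vectors $\mathbf e_1,\dots,\mathbf e_J$, and let
$$P(\mathbf e_i)=\theta(1+\sigma_i\delta)/J\quad(i\le J),\qquad P(\mathbf e_m)=1-\theta.$$
A linear function with $f(\mathbf e_i)=\sigma_i$ for $i\le J$ and $f(\mathbf e_m)=2$ has $R(f)=\theta(1/2-\delta/4)$.

Let $g_{ij}=-g_{ji}$ be the probability that $\hat g$ ranks $\mathbf e_i$ above $\mathbf e_j$, minus the probability of the opposite ranking. When $\mathbf e_i$ is positive and $\mathbf e_j$ is negative, the expected loss is at least $(1-h-g_{ij})/2$. Hence
$$R_d(\hat g)\ge\frac{\theta(1-h)}2-\frac{\theta\delta}{2J^2}\sum_{i,j\le J}\sigma_ig_{ij}.$$

Flipping one pair of signs turns $P$ into a distribution $P'$ with $\sum(\sqrt P-\sqrt{P'})^2\le4\theta\delta^2/J$. The total variation distance between the two laws of the sample is then at most $\sqrt{4n\theta\delta^2/J}=1/8$. Thus $E[\sigma_ig_{ij}]\le1/8$. Averaged over the signs, the excess risk is at least
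$$\theta\Big(\frac\delta4-\frac h2-\frac\delta{16}\Big)=\frac{\theta h}4=\frac J{2^{14}hn}.$$
Some choice of signs achieves at least this average. □

## Comparisons with Other Reject Options

One example shows that the law fails both for classification and for the rejection of instances. Let $\mathcal X=\{0,1\}$ and $P(1)=Q(0)=1-\theta$, with $0<\theta\le d/3$. The Bayes classification error for balanced examples is $\theta$, and so is $R^*$.

**Classification.** The posterior error is always $\theta<d$, so rejection gains nothing.

**Rejecting instances.** Suppose that instances are rejected independently, and that a pair costs $d$ when either member is rejected. Let $w$ be the larger of the two reject probabilities. Each pair is accepted with probability at least $(1-w)^2$, and the overall reject rate is at least $w(1-\theta)$. So the risk is at least
$$(1-w)^2\theta+dw(1-\theta)\ge\theta,$$
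and again rejection gains nothing.

**Rejecting pairs.** Rejecting the tied pairs gives risk $\theta^2+2d\theta(1-\theta)$, which is about $2d\,R^*$ for small $\theta$.

This separation is consistent with the experiments of Shen, Yang, and Gao (2020), where rejecting pairs helped on every dataset and rejecting instances did not.

## Conclusion

We determined the exact distribution-free value of a reject option in bipartite ranking. It is the factor $2\sqrt{d(1-d)}$, both for pairs and for lists. One learned score function approaches this factor for all reject costs, with a fast agnostic remainder.

Some questions remain. Our upper and lower bounds differ by a logarithm, and the lower bound covers only $d\ge3/8$. Algorithm 1 maintains $n^{O(V)}$ tests, so it is efficient only for small $V$. Finally, the extremal distributions have AUC close to one, and it would be interesting to find the best factor at each fixed value of AUC.
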